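\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,times}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bp}{\noindent\textbf{Proof.}\ }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Multipath Streaming: A Universal Near-Oracle Policy\\ for Independent Links with I.I.D.\ or Finite-State Markovian Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the streaming of $N$ chunks over $K$ links with random delays. The benchmark is an oracle that knows all delays in advance and therefore aggregates the links perfectly. We give a deterministic policy that knows nothing about the links, sees only the order of their deliveries as they occur, and may request a chunk more than once. For independent links, we prove that a head start of $\Delta$ chunks brings its starvation probability below $1+\delta$ times that of the oracle, plus $\eta$. For fixed $K$ and $\delta$, and provided that $\Delta\le N$, one can take $\Delta=O(\log^3N\log(1/\eta))$ for i.i.d.\ delays, and $\Delta=O(d^{27}\log^{12}(N/\eta))$ for links modulated by irreducible Markov chains with at most $d$ states. These bounds are uniform over the pre-buffering time, the load, the delay distributions and the transition rates. For arbitrary delays, a head start of $O(\sqrt N\log N)$ suffices for the same policy. Examples with two links show that no causal policy has a polylogarithmic guarantee if (i) repeated requests are forbidden, (ii) the links may be dependent, or (iii) the links may have unrestricted memory. Our constants are large and have not been optimized.
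\end{abstract}

\section{Introduction}

We consider a client that downloads the $N$ chunks of a media file over $K$ links, and plays them at unit speed after a pre-buffering time $B$. Each transfer takes a random time. Playback starves when a chunk is missing at the moment it is due. The client must decide which chunk each link carries next.

This model is due to Combes, Sidi and Elayoubi \cite{CSE}, who set the goal of making the links behave like one link with their combined rate. An oracle that knows the future meets this goal exactly, and we write $P_\star^N(B)$ for its starvation probability. It is shown in \cite{CSE} that static policies achieve the right order of growth of $B$. At critical load, the upper and lower bounds on $B$ obtained there still differ by an amount of order $\sqrt N$. Moreover the policies need the mean rates, and their analysis needs either exponential moments or a Markov chain whose speed tends to infinity. We ask how close an implementable policy can come to the oracle when nothing is known about the links.

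There are two difficulties. The first is that a chunk can be stuck on one link while the others deliver later chunks. Requesting it again wastes capacity, and assigning only distant chunks to unreliable links fills the buffer with data that cannot yet be played. The second is that $P_\star^N(B)$ has no formula, and no single limit theorem describes it over all distributions and loads. We must compare a policy with the oracle without evaluating either.

{\bf Our contribution}: We propose a policy $\pi^\circ$ with no tuning parameter. It uses immediate feedback and repeated requests. Our main result is that, for independent links, its starvation probability satisfies
\begin{equation}\label{eq:main}
P^N(\pi^\circ,B+\Delta)\ \le\ (1+\delta)\,P_\star^{N+\Delta}(B)+\eta\qquad\text{for all }B\ge0 .
\end{equation}
The left side is the starvation probability for the oracle's file and pre-buffering time when the first $\Delta$ chunks are already in the buffer, so we call $\Delta$ the head start. For an absolute constant $C$ and $\delta,\eta\in(0,1/2]$, inequality \eqref{eq:main} holds for every integer $\Delta\le N$ such that
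\begin{itemize}
\item $\Delta\ge CK^9\delta^{-2}\log^3N\,\log(K/\eta)$, if the delays on each link are i.i.d.\ (theorem~\ref{th:iid});
\item $\Delta\ge CK^{11}d^{27}\delta^{-4}\log^{12}(N/\eta)$, if each link is modulated by an irreducible Markov chain with at most $d$ states (theorem~\ref{th:markov}).
\end{itemize}
No other property of the links enters. Delays may have infinite mean, chains may mix arbitrarily slowly, and all laws may depend on $N$ and $B$. For arbitrary delays, \eqref{eq:main} holds with $\delta=\eta=0$ and a head start $O(K^{3/2}\sqrt N\log N)$, again provided that this is at most $N$ (theorem~\ref{th:any}).

Theorem~\ref{th:limits} shows, with two links, that the hypotheses cannot be dropped, even for a policy that knows the law of the delays. Without repeated requests a head start of $N$ may not suffice. Dependent links may require order $\sqrt N$. Independent links with unrestricted memory may require $N^\beta$, for any $\beta<1/3$.

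Section~\ref{sec:related} reviews earlier work and section~\ref{sec:model} gives the model. Section~\ref{sec:limits} contains the lower bounds and the policy, which is analyzed in section~\ref{sec:perf}. Section~\ref{sec:cases} applies the results to specific links and section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

\subsection{Performance evaluation and control for streaming}
The closest work is \cite{CSE}, from which we take the model, the two classes of delays and the oracle bound. Starvation of a single buffer is analyzed in \cite{Xu}. In \cite{PMSO}, random linear coding merges several Poisson sources into one, and asymptotically tight bounds on the initial buffer are derived. In \cite{Xing}, streaming over several links is cast as a Markov decision process and treated heuristically. Coding and scheduling for in-order delay over several paths are studied in \cite{GKL,Cohen}.

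\subsection{Multipath and parallel-server scheduling}
Both mechanisms of our policy are familiar from multipath transport. Sending later data on slower paths is the principle of \cite{OTIAS}, and sending a blocking packet again on another path is the opportunistic retransmission of \cite{Raiciu}. More recent adaptive designs include \cite{Peekaboo,CROSS}. We add a rule that balances the two mechanisms, based on the standard doubling trick, and its analysis.

Sun, Koksal and Shroff prove near-optimality results for parallel servers, without \cite{Sun1} and with \cite{Sun2} replication. They compare with other causal policies, and assume ageing properties of the service times such as new-better-than-used. We know of no earlier comparison with the oracle, with polylogarithmic overhead, that is uniform over delay distributions or transition rates.

\subsection{Perturbation arguments}
Our proofs alter the delays so that their law changes little while the oracle's buffer changes a lot. This is the idea behind Chatterjee's lower bounds on fluctuations \cite{Chatterjee}, which in turn build on couplings of Rhee, Janson and others. We need a multiplicative bound, valid at all times at once and for laws with no smoothness. We obtain it by a switching count of the kind used in combinatorics.

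\section{The model}\label{sec:model}

\subsection{Basic Description}
There are $N\ge2$ chunks and $K\ge2$ links. Chunk $n$ is due at time $B+n$. The $\ell$-th request on link $k$ has delay $X_k(\ell)\in(0,\infty)$, whichever chunk it is for. Let $\tau_k(\ell)=X_k(1)+\dots+X_k(\ell)$, which we assume tends to infinity. The request is placed at time $\tau_k(\ell-1)$, cannot be withdrawn, and is delivered at time $\tau_k(\ell)$. We write
\[
D_k(t)=\max\{\ell\ge0:\tau_k(\ell)\le t\},\qquad D(t)=\sum_{k=1}^KD_k(t).
\]
A policy assigns a positive chunk index to each request. An index may be used several times, and an index above $N$ stands for a dummy transfer, which is never due. Starvation occurs if some chunk $n\le N$ has no copy delivered by time $B+n$. Its probability under policy $\pi$ is $P^N(\pi,B)$. We distinguish two classes.
\begin{itemize}
\item \underline{Causal policies} may use the law of the delays, private randomness, and the history of the links up to the time of the request. They include the static policies of \cite{CSE}.
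\item \underline{Oracle policies} may use all delays, past and future.
\end{itemize}
The benchmark is
\[
P_\star^N(B)=\PP\big[\exists n\in\{1,\dots,N\}:D(B+n)<n\big],
\]
the starvation probability of a single link whose deliveries are counted by $D$.

\subsection{Assumptions}
\begin{assumption}[I.i.d.\ delays]\label{as:iid}
For each $k$, the delays $(X_k(\ell))_{\ell\ge1}$ are i.i.d., with an arbitrary law on $(0,\infty)$ that may depend on $k$.
\end{assumption}
\begin{assumption}[Markovian delays]\label{as:markov}
Link $k$ is driven by an irreducible continuous-time Markov chain $S_k$ with at most $d$ states, right-continuous paths and any initial law. For a function $r_k\ge0$ that is not identically zero,
\[
D_k(t)=\lfloor H_k(t)\rfloor,\qquad H_k(t)=\int_0^tr_k(S_k(u))\,du .
\]
\end{assumption}
\begin{assumption}[Independent links]\label{as:ind}
The $K$ delay sequences, or the $K$ chains in the Markovian case, are mutually independent.
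\end{assumption}

\subsection{Applicability of the model}
The policies proposed in \cite{CSE} use no feedback and request each chunk once. Ours chooses the next request of a link when the previous one arrives, as a client with one outstanding HTTP request per link would. A repeated request costs a full transfer. We use neither coding nor cancellation.

The constants in our proofs are far too large for the bounds to be informative at practical file sizes, and we report no simulations. The results describe how the cost of not knowing the future grows with $N$, and which features of the links it depends on.

\section{Performance limits and algorithms}\label{sec:limits}

\subsection{Fundamental Limits}
The inequality in statement (i) below is theorem 1(i) of \cite{CSE}. Each of the other statements removes one hypothesis of our main result. In (iii) and (iv), a small buffer forces many requests to be for chunks that are due soon. Every stall that hits such a request wastes a transfer, and these losses accumulate.

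\begin{theorem}\label{th:limits}
(i) Every policy satisfies $P^N(\pi,B)\ge P_\star^N(B)$, and some oracle policy attains equality.

(ii) For every $N$ and $\epsilon\in(0,1)$, there are two independent links with i.i.d.\ delays such that $P_\star^{2N}(0)\le4\epsilon^2$, while every causal policy that never repeats a request has $P^N(\pi,B)\ge\epsilon/2$ for all $B\le N$.

(iii) Let $b=\lfloor\sqrt N/10\rfloor\ge3$. There are two links driven by a common two-state Markov chain such that $P_\star^{2N}(1)=0$, while every causal policy has $P^N(\pi,B)\ge1-2e^{-b/2}$ for all $B\le b-3$.

(iv) Fix $\beta\in(0,1/3)$ and let $a=4\lfloor N^\beta\rfloor$. For each large $N$ there are two independent links such that, as $N\to\infty$, $P_\star^{2N}(a/2+2)\to0$, while $P^N(\pi,B)\to1$ uniformly over causal policies and $B\le3a/4-3$.
\end{theorem}

\bp
(i) The first $n$ chunks need $n$ deliveries by time $B+n$. Equality is attained by assigning chunk $n$ to the $n$-th delivery.

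(ii) Let each delay be $3N$ with probability $\epsilon/N$, and $1$ otherwise. The oracle starves only if both links have a long delay among their first $2N$, which has probability at most $(2\epsilon)^2$. A policy without repetitions needs a short delay for each of its $N$ useful requests. Each delay is independent of the choices and delays that precede its request, so this has probability at most $(1-\epsilon/N)^N\le1-\epsilon/2$.

For the other two statements, call a request \emph{late} if it is delivered after its chunk is due. Suppose that $K=2$, that $D(t)\le t$ for all $t$, that $B\le b-3$, and that there is no starvation. Then:
\begin{quote}
$(*)$ For $t\le N$, at most $b$ of the requests placed by time $t$ are late or are for a chunk not due by $t$.
\end{quote}
Indeed, at most $t+2$ requests have been placed, and more than $t-B-1$ of them are timely deliveries of chunks due by $t$.

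(iii) The chain switches between states $1$ and $2$ at rate $1/(4b)$. In state $k$, link $k$ transmits at unit rate and the other link is silent. Then $t-2<D(t)\le t$, so $P_\star^{2N}(1)=0$.

Suppose that there is no starvation. Cut $[0,100b^2]$ into $25b$ intervals of length $4b$. By $(*)$, at most $b$ requests placed in each interval are for chunks not due within $4b$ time units, and at most $b$ requests in all are late. Call a time $t$ \emph{exposed} if the chunk being transmitted is due in $[t,t+4b]$. Each request uses one unit of transmission time, so the exposed time in $[0,100b^2]$ is at least $75b^2-b\ge72b^2$.

By the random time change theorem, the number of switches at exposed times is then at least $\Pi(18b)$, where $\Pi$ is a unit Poisson process. The sojourns following these switches are i.i.d., and each exceeds $4b$ with probability $1/e$. Such a sojourn makes the interrupted request late, and that request is never exposed again. Hence the probability of no starvation is at most
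\[
\PP[\Pi(18b)<9b]+\PP[\mathrm{Bin}(9b,1/e)\le b]\le2e^{-b/2},
\]
by Chernoff bounds.

(iv) Let the $\zeta_k(\ell)$ be i.i.d.\ Bernoulli with mean $p=10a/N$. Put
\[
\tau_k(\ell)=2\ell+Y_k(\ell),\qquad Y_k(\ell)=\max\big(Y_k(\ell-1)-1,\ a\zeta_k(\ell)\big),\qquad Y_k(0)=0 .
\]
Then $0\le Y_k(\ell)\le a$, and $Y_k(\ell)=0$ unless $\zeta_k$ equals $1$ at one of the last $a$ indices. With $\ell_k=D_k(t)+1$ we have $(t-Y_k(\ell_k))/2-1<D_k(t)\le t/2$, and so $|\ell_1-\ell_2|\le a$. If one of the $Y_k(\ell_k)$ vanishes, then $D(t)>t-a/2-2$. So the oracle starves only if $\zeta_1$ and $\zeta_2$ equal $1$ at indices at most $2N$ that are within $2a$ of each other. This has probability $O(Nap^2)=O(a^3/N)=o(1)$.

Now suppose that a causal policy does not starve, and let $t_0=a\lfloor N/a\rfloor$. At least $t_0-a$ requests are placed by time $t_0$. By $(*)$ with $b=3a/4$, at most $3t_0/4$ of them are for chunks not due within $a$ time units. The expected number with $Y_k(\ell-1)>0$ is $O(a^2)=o(N)$. So, outside an event of probability $o(1)$, at least $N/5$ requests have $Y_k(\ell-1)=0$ and a chunk due within $a$ time units. Each is late if $\zeta_k(\ell)=1$, which has probability $p$ independently of the past. By $(*)$, a binomial variable with mean $\lfloor N/5\rfloor p\sim2a$ must be at most $3a/4$. This has probability $o(1)$.
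\ep

\subsection{A Universal Algorithm}
The policy measures time by counting deliveries. Number the deliveries of all links chronologically, breaking ties by link index, and call the $u$-th one \emph{step} $u$. Let $m_k(\ell)$ be the step of the $\ell$-th delivery on link $k$, with $m_k(\ell)=0$ for $\ell\le0$. The first $K$ requests are placed in turn at step $0$, and one request is placed at each later step. Let $\lambda(u)$ be the smallest power of two that is at least $\log_2(2u+2)$.

When a chunk is first requested it receives a \emph{promise}, which is a step by which it should arrive. A link is allowed as many steps for one delivery as it needed for its last $w$ deliveries together. The \emph{window} $w$ starts at $1$ and grows when too many promises are broken.

\medskip
\noindent{\bf Policy $\pi^\circ$.} Link $k$ places its $\ell$-th request, at step $u=m_k(\ell-1)$, as follows.
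\begin{enumerate}
\item If at least $K\lambda(u)w$ repairs have been placed so far, double $w$. Then set $V(u)=K\lambda(u)w$.
\item \emph{Repair.} If some chunk not yet received has a promise at most $u$, request the smallest such chunk again.
\item \emph{Fresh request.} Otherwise let $y=2u-m_k(\ell-1-w)$. Request the smallest chunk that has never been requested and whose index is at least the \emph{threshold} $y-3V(u)$. Give it the promise $y$.
\end{enumerate}

Repairs are placed one at a time, so their number is exactly $K\lambda(u)w$ when $w$ is about to be doubled. Fewer than $V(u)$ repairs precede step $u$. The next result bounds the number of deliveries that do not contribute to the playable part of the buffer.

\begin{proposition}\label{prop:lag}
For any delays, every chunk $n\le m-4V(m)$ has been received by step $m$.
\end{proposition}

\bp
Let $u$ be the first step with $u\ge n+3V(u)$. Then $1\le u\le m$. By minimality, $u\le n+3V(u-1)\le m-V(m)$.

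We first count the fresh requests placed before step $u$ with threshold above $n$. Consider a phase in which $\lambda$, the window and $V$ have constant values $\lambda',w',V'$, and put $z=n+3V'$. Such a request in this phase satisfies $m_k(\ell-1)<z<y$, so that
\[
z-m_k(\ell-1-w')>2\big(z-m_k(\ell-1)\big)\ge2 .
\]
Suppose that $p\ge1$ of these requests have the same link and the same residue of $\ell$ modulo $w'$. Iterating the inequality gives $z>2^p$. On the other hand $z<y\le2m_k(\ell-1)<2^{\lambda'}$, so $p<\lambda'$. The phase therefore contains at most $Kw'\lambda'=V'$ such requests. Since $V$ at least doubles between phases, there are fewer than $2V(u)$ in all.

At least $u\ge n+3V(u)$ requests precede step $u$, and fewer than $V(u)$ are repairs. So more than $n$ of them are fresh with threshold at most $n$. They cannot all take distinct chunks below $n$. Hence chunk $n$ is requested before step $u$, and its promise is at most $n+3V(u)\le u$.

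If chunk $n$ were still missing after step $m$, the requests of steps $u,\dots,m-1$ would all be repairs. At least $V(m)$ repairs would then precede step $m$, which is impossible.
\ep

\section{Performance evaluation}\label{sec:perf}
Throughout this section $\Lambda=\lambda(2N)=O(\log N)$, and constants in $O(\cdot)$ are absolute.

\subsection{Performance for arbitrary delays}
We first show that a large window requires many well separated broken promises.

\begin{lemma}\label{lem:broken}
Suppose that the window is doubled from a value $w\ge12K$ at step $u$. Then some link $k$ has at least $w/(4K)$ indices $\ell>w$, any two more than $w$ apart, such that $m_k(\ell)\le u$ and
\begin{equation}\label{eq:broken}
m_k(\ell)-m_k(\ell-1)>m_k(\ell-1)-m_k(\ell-1-w).
\end{equation}
In particular $u\ge w^2/(4K)$.
\end{lemma}

\bp
Write $\lambda=\lambda(u)$. At least $K\lambda w/2$ repairs were placed while the window was $w$. A link repairs a given chunk at most once, so they concern at least $\lambda w/2$ chunks. Consider the fresh requests for these chunks. At most $K$ of them predate the window $w$, since any such request was in progress when the window became $w$. At most $K$ are undelivered at step $u$. The others were delivered after their promise, which is \eqref{eq:broken}. So some link $k$ has at least $\lambda w/(2K)-2$ indices that satisfy \eqref{eq:broken} and $m_k(\ell)\le u$.

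Any range $\{\ell_0+1,\dots,\ell_0+w+1\}$ contains at most $\lambda$ of them. Indeed, at each one the integer $m_k(\cdot)-m_k(\ell_0)$ more than doubles, and it remains at most $u$. Discard the indices $\ell\le w$ and select among the rest greedily. This leaves at least $w/(2K)-3\ge w/(4K)$ indices.
\ep

\begin{theorem}\label{th:any}
For any delays and any $m\ge1$, policy $\pi^\circ$ has received by step $m$ every chunk of index at most $m-96K^{3/2}\lambda(m)\sqrt m$. Consequently, for every integer $\Delta$ with $96K^{3/2}\Lambda\sqrt{2N}\le\Delta\le N$ and every $B\ge0$,
\[
P^N(\pi^\circ,B+\Delta)\le P_\star^{N+\Delta}(B).
\]
\end{theorem}

\bp
The first claim is empty for $m<K$. For $m\ge K$, lemma~\ref{lem:broken} bounds the window at step $m$ by $\max(24K,4\sqrt{Km})\le24\sqrt{Km}$, and proposition~\ref{prop:lag} applies. If the oracle does not starve, then for each $n\le N$ step $n+\Delta\le2N$ occurs by time $B+\Delta+n$. Chunk $n$ has been received by that step.
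\ep

By theorem~\ref{th:limits}(iii), this head start is optimal for two links up to a logarithmic factor. The first claim does not involve $N$. So in underload, meaning that $\liminf D(t)/t>1$ almost surely, $\sup_NP^N(\pi^\circ,B)\to0$ as $B\to\infty$.

\subsection{Comparison with the oracle}
The idea of the remaining proofs is as follows, ignoring logarithms and factors depending on $K$ or $d$. If the policy loses $w$ chunks, then some link has changed speed about $w$ times, each time on a scale of $w$ chunks. About $\sqrt w$ of these episodes can be added or removed without much changing the law of the link. This moves the oracle's buffer by about $w^{3/2}$ chunks, which exceeds the loss of the policy.

A \emph{run} is a set of consecutive delays of one link, and its \emph{duration} is their sum. Fix integers $1\le g\le F$ and a number $\Gamma\ge2$. A \emph{contrast} is a run that contains both a run of $F$ delays (the \emph{fast run}) and a run of at most $g$ delays (the \emph{slow run}), such that the slow run lasts more than $\Gamma$ times as long as the fast run.

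\begin{lemma}\label{lem:contrast}
Let $w$ be a power of two with
\begin{equation}\label{eq:adm}
w>8K\Gamma^2F^2/g .
\end{equation}
If the window at step $m$ exceeds $w$, then some link has completed at least $w/(4K^2)$ disjoint contrasts by step $m$.
\end{lemma}

\bp
Condition \eqref{eq:adm} gives $w>32KF$, so lemma~\ref{lem:broken} applies. Take its link $k$ and one of its indices $\ell$. For each link $j$, let $I_j$ be the run of delays of $j$ that end at a step in $(m_k(\ell-1-w),m_k(\ell)]$. These ranges of steps are disjoint for different $\ell$. So it suffices to show that some $I_j$ is a contrast. Suppose that none is, and put
\[
s=m_k(\ell-1)-m_k(\ell-1-w)\ge w,\qquad\theta=\tau_k(\ell-1)-\tau_k(\ell-1-w),\qquad X=X_k(\ell).
\]
The $w$ delays preceding $X$ contain at least $w/(2F)$ disjoint runs of $F$ delays. One of them lasts at most $2F\theta/w$. Since $I_k$ is not a contrast, $X\le2\Gamma F\theta/w$.

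By \eqref{eq:broken}, some link $j\ne k$ makes at least $s/K$ deliveries between steps $m_k(\ell-1)$ and $m_k(\ell)$. The delays separating these deliveries contain at least $s/(2KF)$ disjoint runs of $F$ delays. One of them lasts at most $2KFX/s$. Hence every run of at most $g$ delays in $I_j$ lasts at most $2K\Gamma FX/s$.

The interval $[\tau_k(\ell-1-w),\tau_k(\ell-1)]$ is covered by at most $s-w+1$ consecutive delays of $I_j$, and so by at most $2s/g$ such runs. Thus $\theta\le4K\Gamma FX/g$. Together the two bounds give $X\le8K\Gamma^2F^2X/(gw)<X$, a contradiction.
\ep

Now fix $B\ge0$ and an integer $\Delta\le N$. Define the oracle's margin and its starvation event,
\[
\mu=\min_{1\le n\le N+\Delta}\big(D(B+n)-n\big),\qquad\cA=\{\mu<0\},
\]
so that $\PP[\cA]=P_\star^{N+\Delta}(B)$. Let $w_0=\Delta/(8K\Lambda)$, and let $\cW$ be the set of powers of two in $(w_0,2N]$. For each $w\in\cW$, suppose that $g,F,\Gamma$ have been chosen to satisfy \eqref{eq:adm}. Let $\cA_{j,w}$ be the event that, for some $n\in\{1,\dots,N+\Delta\}$,
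\[
D(B+n)<\min(2N,\ n+8K\Lambda w)
\]
and link $j$ has completed at least $w/(4K^2)$ disjoint contrasts by time $B+n$.

\begin{proposition}\label{prop:reduction}
If $w_0\ge12K$ and $96K^{3/2}\Lambda\sqrt{2N}\le N$, then $|\cW|\le\Lambda$ and
\[
P^N(\pi^\circ,B+\Delta)\le\PP[\cA]+\sum_{j=1}^K\sum_{w\in\cW}\PP[\cA_{j,w}\setminus\cA].
\]
\end{proposition}

\bp
We have $|\cW|\le\log_2(2N)\le\Lambda$. Suppose that chunk $n-\Delta\in\{1,\dots,N\}$ is missing at time $B+n$, and let $m=D(B+n)$. By theorem~\ref{th:any} the whole file is received by step $2N$, so $m<2N$. By proposition~\ref{prop:lag}, $m<n-\Delta+4V(m)$.

If $4V(m)\le\Delta$, then $\cA$ occurs. Otherwise write the window at step $m$ as $2w$. Then $\Delta<4V(m)\le8K\Lambda w$, so $w>w_0$. Lemma~\ref{lem:broken} gives $w\le m$, so $w\in\cW$. By lemma~\ref{lem:contrast}, $\cA_{j,w}$ occurs for some $j$.
\ep

Both hypotheses of proposition~\ref{prop:reduction} hold once $\Delta$ exceeds a large constant times $K^3\Lambda^2$, as it does in the two theorems below. It remains to bound the effect of editing a few terms of an i.i.d.\ sequence.

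\begin{lemma}\label{lem:switch}
Let $\xi_1,\dots,\xi_b$ be i.i.d.\ with law $\nu$, and let $U$ be a measurable set with $b\nu(U)\ge h>0$. Let $\gamma\in(0,1/4]$ and let $J\le\gamma h$ be a positive integer. Form a sequence $\tilde\xi$ in one of the following ways.

(a) Delete $J$ terms, chosen uniformly among those in $U$.

(b) Insert $J$ independent samples of $\nu(\cdot|U)$, at a uniformly chosen set of $J$ positions out of $b+J$.

(c) Choose $J$ terms as in (a), and transform them independently by a kernel that carries $\nu(\cdot|U)$ to $\nu(\cdot|U')$. Here $U'$ is disjoint from $U$ and $b\nu(U')\ge h$.

Let $E$ be the event that the number of original terms in $U$, and in case (c) also the number in $U'$, lies between $1-\gamma$ and $1+\gamma$ times its mean. Then $\PP[E^c]\le4e^{-\gamma^2h/3}$. For every measurable $f\ge0$,
\[
\EE[f(\tilde\xi);E]\le e^{6J\gamma}\,\EE[f(\xi')],
\]
where $\xi'$ is i.i.d.\ with law $\nu$ and has the length of $\tilde\xi$.
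\end{lemma}

\bp
The first claim is a Chernoff bound. For the second, we bound the density of $\PP[\tilde\xi\in\cdot\,,E]$ with respect to the law of $\xi'$. Let $p=\nu(U)$. On $E$ there are at least $((1-2\gamma)bp)^J/J!$ ways to choose $J$ terms in $U$.

(a) There are at most $b^J/J!$ sets of positions. The terms at given positions all lie in $U$ with probability $p^J$, independently of the other terms. So the density is at most $(1-2\gamma)^{-J}$.

(b) At a sequence with $x$ terms in $U$, the law of $\tilde\xi$ has density $\binom xJ\big/\big(\binom{b+J}Jp^J\big)$. On $E$ we have $x\le(1+2\gamma)bp$, so the density is at most $(1+2\gamma)^J$.

(c) Let $p'=\nu(U')$ and fix a set $I$ of $J$ positions. The kernel maps the product law restricted to $\{\xi_i\in U\ \forall i\in I\}$ to $(p/p')^J$ times the product law restricted to $\{\xi_i\in U'\ \forall i\in I\}$. On $E$ the result has at most $(1+2\gamma)bp'$ terms in $U'$, so it arises from at most $((1+2\gamma)bp')^J/J!$ sets $I$. The density is therefore at most $((1+2\gamma)/(1-2\gamma))^J$.

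All three bounds are at most $e^{6J\gamma}$.
\ep

\subsection{Performance for i.i.d.\ delays}
For i.i.d.\ delays the edit can be made monotone, by two classical facts. Harris' inequality \cite{Harris} states that bounded increasing functions are nonnegatively correlated under a product measure on $\mathbb R^g$. Strassen's theorem \cite{Strassen} states that two laws on $\mathbb R^g$ have a coordinatewise ordered coupling if every bounded increasing function has at least as large a mean under the second as under the first.

\begin{theorem}\label{th:iid}
There is an absolute constant $C$ with the following property. Let assumptions~\ref{as:iid} and~\ref{as:ind} hold, let $\delta,\eta\in(0,1/2]$, and let $\Delta$ be an integer with
\[
CK^9\delta^{-2}\log^3N\,\log(K/\eta)\le\Delta\le N .
\]
Then $P^N(\pi^\circ,B+\Delta)\le(1+\delta)P_\star^{N+\Delta}(B)+\eta$ for all $B\ge0$.
\end{theorem}

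In particular, if the oracle meets a target starvation probability $\epsilon$, then $\pi^\circ$ meets $2\epsilon$ with a head start of $O(K^9\log^3N\log(K/\epsilon))$ chunks, whenever this is at most $N$.

\medskip
\bp
Fix a link $j$ and $w\in\cW$. Put
\[
g=\Big\lfloor\frac w{2049K}\Big\rfloor,\quad F=2g,\quad\Gamma=8,\quad J=2^{16}K^2\Lambda,\quad h=\frac w{200K^2},\quad\gamma=\frac{\delta\,(w_0/w)^{1/4}}{252KJ}.
\]
For $C$ large we have $g\ge1$, condition \eqref{eq:adm} holds, and $Jg\ge8K\Lambda w$. Moreover
\begin{equation}\label{eq:x}
\gamma^2h/3=x\sqrt{w/w_0},\qquad\text{where}\quad x=\frac{c\,\delta^2\Delta}{K^9\Lambda^3}\ge\log(27K/\eta)
\end{equation}
and $c>0$ is absolute. In particular $\gamma h\ge3/\gamma\ge2J$.

\emph{Irregular blocks.} Cut the delays of link $j$ into consecutive blocks of $g$. Let $Z$ be the duration of a block and $T>0$ a median of $Z$. Call a block \emph{irregular} if $Z\notin[T/2,2T]$.

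Every contrast meets an irregular block. Otherwise its slow run, which lies within two blocks, would last at most $4T$, and its fast run, which contains a block, would last at least $T/2$. A block meets at most two disjoint contrasts, since each has at least $2g$ delays. So on $\cA_{j,w}$, with $n$ as in its definition, at least $w/(8K^2)=25h$ irregular blocks meet the first $D_j(B+n)$ delays.

Let $q=\max(\PP[Z<T/2],\PP[Z>2T])\le1/2$. If $q=0$ then $\cA_{j,w}$ is a null event. Otherwise let $b=\lceil h/q\rceil$. The number of irregular blocks among the first $2b$ has mean at most $8h$. It is below $16h$ except with probability at most $e^{-8h/3}$. When it is below $16h$, the event $\cA_{j,w}$ implies
\begin{equation}\label{eq:done}
D_j(B+n)>2bg .
\end{equation}

\emph{The edit.} If $q=\PP[Z<T/2]$, let $U=\{Z<T/2\}$ and $U'=\{Z\ge T\}$. Otherwise let $U=\{Z\le T\}$ and $U'=\{Z>2T\}$. Both sets have probability at least $q$, and a block in $U'$ outlasts a block in $U$ by more than $T/2$. The set $U$ is decreasing and $U'$ is increasing. By Harris' inequality, $\EE[f|U]\le\EE[f]\le\EE[f|U']$ for bounded increasing $f$. By Strassen's theorem, some kernel carries the law of a block given $U$ to its law given $U'$ without decreasing any delay.

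Apply operation (c) of lemma~\ref{lem:switch}, with this kernel, to $2J$ of the first $b$ blocks. Apply operation (a), with the set $\{Z\le T\}$, to delete $J$ of the next $b$ blocks. Mark quantities after the edit with a tilde. Let $E$ be the intersection of the two events given by the lemma and the event that fewer than $16h$ of the first $2b$ blocks are irregular. Then $\PP[E^c]\le9e^{-\gamma^2h/3}$.

\emph{Its effect.} The first operation decreases no delay and adds more than $JT$ time units. The second comes later and removes at most $JT$. So every delivery that is not deleted occurs no earlier than before. It follows that, on $E$,
\[
\tilde D_j(t)\le D_j(t)\ \text{ for all }t,\qquad\tilde D_j(t)\le D_j(t)-Jg\ \text{ whenever }D_j(t)\ge2bg .
\]
By \eqref{eq:done} and $Jg\ge8K\Lambda w$, we have $\tilde\mu<0$ on $E\cap(\cA\cup\cA_{j,w})$.

The two groups of blocks, the later blocks and the other links are independent. Applying lemma~\ref{lem:switch} to each group in turn gives
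\[
\PP[\cA\cup\cA_{j,w}]\le e^{18J\gamma}\,\PP[\cA]+9e^{-\gamma^2h/3}.
\]
Since $e^{18J\gamma}-1\le36J\gamma$, we obtain from \eqref{eq:x}
\[
\PP[\cA_{j,w}\setminus\cA]\le\frac\delta{7K}\Big(\frac{w_0}w\Big)^{1/4}\PP[\cA]+9e^{-x\sqrt{w/w_0}} .
\]
Now $\sum_{i\ge0}2^{-i/4}<7$, and $\sum_{i\ge0}e^{-x2^{i/2}}\le3e^{-x}$ for $x\ge1$. The sum over $j$ and $w$ is thus at most $\delta\PP[\cA]+\eta$. Proposition~\ref{prop:reduction} completes the proof.
\ep

\subsection{Performance for Markovian delays}
For Markovian delays we edit pieces of the path that begin and end in the same state. Two new problems arise. Slow and fast pieces occur in different states and on unknown time scales. Also, an inserted slow piece carries some data, so it may help the oracle for a while. We solve the first by showing that only $d$ time scales matter for each $w$, and the second by averaging over levels of the oracle's margin.

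\begin{theorem}\label{th:markov}
There is an absolute constant $C$ with the following property. Let assumptions~\ref{as:markov} and~\ref{as:ind} hold, let $\delta,\eta\in(0,1/2]$, and let $\Delta$ be an integer with
\[
CK^{11}d^{27}\delta^{-4}\log^{12}(N/\eta)\le\Delta\le N .
\]
Then $P^N(\pi^\circ,B+\Delta)\le(1+\delta)P_\star^{N+\Delta}(B)+\eta$ for all $B\ge0$.
\end{theorem}

Before the proof we record two facts about the path of one link $j$. The \emph{work} of a time interval is the increment of $H_j$ over it. A \emph{loop at $i$} is an interval $[t_1,t_2]$ with $S_j(t_1)=S_j(t_2)=i$. For $x,z>0$, an \emph{$(i,x,z)$-tour} starts in state $i$. It ends at the first time when the chain is in state $i$ and either its duration has reached $x$ or its work has reached $z$. By irreducibility and the strong Markov property, successive tours are finite and i.i.d.

\begin{lemma}\label{lem:tour}
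(i) An interval of duration greater than $dx$ contains a loop of duration at least $x$. The same holds with work in place of duration.

(ii) Cut the path into successive $(i,x,z)$-tours, and let $[t_1,t_2]$ be a loop at $i$ that starts no earlier than the first tour. If the loop has duration at least $2x$ and work less than $z$, then some tour ending in $(t_1,t_2]$ has duration at least $x$ and work less than $2z$. If the loop has work at least $2z$ and duration less than $x$, then some tour ending in $(t_1,t_2]$ has work at least $z$ and duration less than $2x$.
\end{lemma}

\bp
(i) Cut the interval at the last exit from its initial state, and repeat on the remainder. This gives at most $d$ pieces. Each becomes a loop when its right endpoint is moved slightly to the left.

(ii) Consider the first case. At time $t_1$ the chain is in state $i$, so the tour then in progress, or then starting, has so far duration less than $x$ and work less than $z$. It ends by $t_2$, with work less than $2z$. If its duration is at least $x$, we are done. Otherwise it ends before $t_1+x$, and the next tour lies inside the loop. That tour has work less than $z$, so its duration is at least $x$. The second case follows by exchanging duration and work.
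\ep

\noindent\textbf{Proof of theorem~\ref{th:markov}.}
Define the following quantities, which do not depend on $w$:
\begin{gather*}
a=\lceil3Kd^3\Lambda/\delta\rceil,\qquad L=\lceil\log_2(12N^2/\eta)\rceil,\qquad\Gamma=8d,\qquad\kappa=8K\Gamma^2(48d^2La)^2,\\
J=\lceil8K\Lambda\kappa/a\rceil,\qquad\gamma=1/(12aJ),\qquad h=3L/\gamma^2 .
\end{gather*}
Then $h$ is an integer, $J\le\gamma h$, and $h=O(K^4\Lambda^2d^{12}L^5a^4)$. Hence $K^3\Lambda d^3h=O(K^{11}d^{27}\delta^{-4}\Lambda^7L^5)$. For $C$ large it follows that
\begin{equation}\label{eq:w0}
w_0\ge24K^2d^3h\ge2\kappa\qquad\text{and}\qquad Kd^3\Lambda\le N .
\end{equation}
Fix a link $j$ and $w\in\cW$, and put
\[
g=\lfloor w/(2\kappa)\rfloor,\qquad G=8ag,\qquad F=6d^2LG,\qquad v=4Jg .
\]
Condition \eqref{eq:adm} reads $w>\kappa g$, so it holds. Since $g\ge w/(4\kappa)$, we also have
\begin{equation}\label{eq:gain}
8K\Lambda w\le av\qquad\text{and}\qquad JG=2av .
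\end{equation}

\emph{Step 1: only $d$ time scales matter.} Cut the delays of link $j$ into consecutive blocks of $3dG$. Let $T_i>0$ be a median of the duration of a block that starts in state $i$. By the strong Markov property, the durations of the blocks that start in $i$, listed in order, form an initial part of an i.i.d.\ sequence. Therefore, outside an event of probability at most $4dN2^{-L}$, the following holds for every $i$. Any $L$ successive entries among the first $2N$ of this list include one that is at least $T_i$ and one that is at most $T_i$.

Assume this, and consider a contrast within the first $2N$ delays. Its fast run contains at least $dL$ blocks, so $L$ of them start in a common state $i_0$. Write $T=T_{i_0}$. One of these blocks lasts at least $T$, so the slow run lasts more than $8dT$ and has work at most $g$. One of them lasts at most $T$, and it has work $3dG$. By lemma~\ref{lem:tour}(i), the time interval of the contrast contains
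\begin{itemize}
\item a loop at some state $i$ with duration at least $8T$ and work at most $g$;
\item a loop at some state $i'$ with duration at most $T$ and work at least $2G$.
\end{itemize}
We say that a contrast containing two such loops has \emph{type} $(i_0,i,i')$.

For a given type, let $\cA'$ be the event that, for some $n\in\{1,\dots,N+\Delta\}$, we have $D(B+n)<n+av$ and link $j$ has completed $6h$ disjoint contrasts of this type by time $B+n$. There are at most $d^3$ types. By \eqref{eq:w0} and \eqref{eq:gain},
\begin{equation}\label{eq:types}
\PP[\cA_{j,w}\setminus\cA]\le4dN2^{-L}+\sum_{\text{types}}\PP[\cA'\setminus\cA].
\end{equation}

\emph{Step 2: the edit.} Fix a type. Call an $(i,4T,2g)$-tour \emph{slow} if its duration is at least $4T$ and its work is less than $4g$. Call an $(i',2T,G)$-tour \emph{fast} if its work is at least $G$ and its duration is less than $4T$. Let $q$ and $q'$ be the respective probabilities. If either vanishes, $\cA'$ is a null event by lemma~\ref{lem:tour}(ii). Otherwise let $b=\lceil h/q\rceil$ and $b'=\lceil h/q'\rceil$, and split the path of link $j$ into five successive parts:
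\begin{enumerate}
\item the path until it is first in state $i$;
\item $b$ successive $(i,4T,2g)$-tours;
\item the path from there until it is in state $i'$;
\item $b'$ successive $(i',2T,G)$-tours;
\item the remainder.
\end{enumerate}
These parts are independent. Their concatenation has the law of the chain, and this remains true if $b$ and $b'$ are replaced by any other fixed numbers of i.i.d.\ tours.

Insert $J$ slow tours into part 2 by operation (b) of lemma~\ref{lem:switch}. Delete $J$ fast tours from part 4 by operation (a). Let $E$ be the intersection of the two events given by the lemma, so that $\PP[E^c]\le8e^{-L}$. Since the other links are independent of link $j$ and $12J\gamma=1/a$,
\begin{equation}\label{eq:dom}
\PP[\tilde\mu<y,\ E]\le e^{1/a}\,\PP[\mu<y]\qquad\text{for all }y .
\end{equation}

\emph{Step 3: its effect.} The insertions add at least $4JT$ time units and at most $v$ work. The deletions come later, and remove at most $4JT$ time units and at least $JG=2av$ work. So every surviving piece of the original path occurs no earlier than before. As $v$ is an integer, on $E$ we have
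\begin{equation}\label{eq:effect}
\tilde D_j(t)\le D_j(t)+v\ \text{ for all }t,\qquad\tilde D_j(t)\le D_j(t)+v-2av\ \text{ for all }t\ge t_*,
\end{equation}
where $t_*$ is the end of part 4 in the original path.

We claim that $t_*\le B+n$ on $E\cap\cA'$, with $n$ as in the definition of $\cA'$. On $E$, part 2 has fewer than $3h$ slow tours and part 4 has fewer than $3h$ fast tours. Continue the cutting of part 2 indefinitely. By lemma~\ref{lem:tour}(ii), the first $3h$ contrasts contain the ends of $3h$ distinct slow tours. So part 2 is over by the end of these contrasts, and part 4 starts no later than the loop at $i'$ of the next contrast. The same argument, applied to fast tours and the next $3h$ contrasts, proves the claim.

By \eqref{eq:effect}, we conclude that $\tilde\mu\le\mu+v$ on $E$, and that $\tilde\mu<-(a-1)v$ on $E\cap\cA'$.

\emph{Step 4: averaging.} Let $p\in\{1,\dots,a\}$. The events $\cA'\setminus\cA$ and $\{\mu<-pv\}$ are disjoint. By step 3, on $E$ each of them implies $\tilde\mu<-(p-1)v$. So \eqref{eq:dom} gives
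\[
\PP[\cA'\setminus\cA]+\PP[\mu<-pv]\le e^{1/a}\,\PP[\mu<-(p-1)v]+8e^{-L}.
\]
Since $e^{1/a}-1\le2/a$, it follows that
\[
\PP[\cA'\setminus\cA]\le\PP[-pv\le\mu<-(p-1)v]+\frac2a\,\PP[\cA]+8e^{-L}.
\]
The events in the first term are disjoint subsets of $\cA$ as $p$ varies. Averaging over $p$ yields
\[
\PP[\cA'\setminus\cA]\le\frac3a\,\PP[\cA]+8e^{-L}.
\]
There are at most $Kd^3\Lambda\le\min(N,a\delta/3)$ choices of link, window and type. By \eqref{eq:types}, the double sum in proposition~\ref{prop:reduction} is at most $\delta\PP[\cA]+(8N+4N^2)2^{-L}\le\delta\PP[\cA]+\eta$.
\ep

\section{Case Studies}\label{sec:cases}
We return to the link models of \cite{CSE}. In each case the links are taken to be independent, and the policy is the same.

\subsection{Random access and channel-aware scheduling}
Both models have i.i.d.\ delays, so theorem~\ref{th:iid} covers any combination of such links. The head start does not depend on the access probabilities, the back-off windows or the slot lengths.

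\subsection{ON-OFF channels}
Theorem~\ref{th:markov} applies with $d=2$ and any transition rates. This includes a primary user whose activity periods last for many chunks, a case outside the fast-chain limit of \cite{CSE}. The links of theorem~\ref{th:limits}(iii) are also ON-OFF channels. So for two such channels, dependence alone raises the required head start from polylogarithmic to order at least $\sqrt N$.

\subsection{Sharing links with small flows}
Let the state of each link be a stationary M/M/1 queue with arrival rate at most $\alpha$ and load at most $\rho\in(0,1)$, and let $r_k(i)=1/(1+i)$. Both starvation events in \eqref{eq:main} depend only on the paths up to time $t=B+2N$. Counting expected jumps from $d-1$ to $d$ shows that a queue reaches a level $d$ or higher by time $t$ with probability at most $(1+\alpha t)\rho^{d-1}$. Until then it agrees with a truncated queue that has $d$ states. Take
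\[
d=1+\left\lceil\frac{\log(K(1+\alpha t)/\eta)}{\log(1/\rho)}\right\rceil .
\]
If $\Delta$ satisfies the condition of theorem~\ref{th:markov} with this $d$, then \eqref{eq:main} holds for the given $B$ with $4\eta$ in place of $\eta$.

\section{Conclusion}\label{sec:conclusion}
We have given one causal policy that aggregates links almost as well as an oracle, without knowing their statistics. For a fixed number of independent links, with i.i.d.\ delays or a bounded number of Markov states, a polylogarithmic head start matches the oracle's starvation probability up to a factor $1+\delta$ and an additive $\eta$. Without repeated requests, independence or a restriction on memory, a polynomial head start can be necessary. We do not claim that our exponents are optimal. It remains open whether, for fixed $K$, $\delta$ and $\eta$, the head start for i.i.d.\ delays can be made independent of $N$.

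\end{document}
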